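# The Price of Locality: Learning DNFs under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $q$-local membership queries may request the label of any point within Hamming distance $q$ of a training example. Bary (2015) asked what a larger radius gains on natural problems, and in particular what is lost by using constant rather than logarithmic radius.

We determine the dependence on $q$ for DNF formulas under arbitrary product distributions, a family that includes sparse bag-of-words models. For formulas of polynomial size, inverse-polynomial error, and every $q$ up to order $\log n/\log\log n$, the complexity is
$$n^{\Theta((\log n)/q)}.$$
The upper bound is an unconditional algorithm. The lower bound is unconditional for statistical algorithms, a class that contains ours. It holds for all algorithms under a stated assumption on Goldreich's function. Thus constant radius saves only a constant factor in the exponent over using no queries, whereas logarithmic radius gives time $n^{O(\log\log n)}$.

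## 1 Introduction

*How many words should a learner be allowed to change?* Suppose that an annotator is labelling tweets. After one word is added or deleted, she can probably still say whether a tweet is favorable. After twenty changes she may be looking at nonsense. Small edits suit the annotator and large edits suit the algorithm, so we would like to know how much each additional edit is worth.

The local membership queries of Awasthi et al. (2013) make this question precise. Their DNF algorithm uses logarithmic radius and assumes the uniform distribution. Bary (2015) showed that radius 1 suffices when the terms of the formula have "evident" examples, and studied related feedback on tweets. She closed with two questions. Does radius 2 improve on radius 1 in a natural environment? And how does constant radius compare with logarithmic radius?

We study these questions for general DNFs under product distributions with *arbitrary* biases. This generality matters for text. Most words are rare, so text is far from the uniform and locally smooth distributions of earlier work. A term may forbid thousands of rare words and still hold with constant probability, so long terms cannot be discarded.

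Our results are as follows.

- **Upper bound (Theorem 1).** Let $L=\log(s/\epsilon)$. Under every product distribution, $s$-term DNFs can be learned to error $\epsilon$ with $q$-local queries in time $\mathrm{poly}(n)\cdot 2^{O(L^2/q+L\log L)}$.
- **Lower bound (Theorem 2).** For $s=1/\epsilon=n$, statistical algorithms with $q$-local queries have complexity $n^{\Omega((\log n)/q)}$. Under a cryptographic assumption the same holds for all algorithms, for $q$ up to order $\log n/\log\log n$.

The bounds match throughout that range.

| Radius | Complexity for $s=1/\epsilon=n$ |
|---|---|
| any constant | $n^{\Theta(\log n)}$ |
| $\log^{a}n$, where $0<a<1$ | $n^{\Theta(\log^{1-a}n)}$ |
| $c\log n/\log\log n$, for a small constant $c$ | $n^{\Theta(\log\log n)}$ |

This answers Bary's second question for a central learning problem. On the first question, it shows that multiplying the radius by a large enough constant always helps within this range. We do not separate radius 2 from radius 1, because the constants in our two exponents differ.

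## 2 Previous Work

### 2.1 PAC

The problem of learning DNFs goes back to Valiant (1984). From uniform random examples they can be learned in time $n^{O(\log(s/\epsilon))}$ (Verbeurgt, 1990), and statistical algorithms need $n^{\Omega(\log n)}$ for polynomial size (Blum et al., 1994). Daniely and Vardi (2021) proved conditional hardness under a biased product distribution by encoding the function of Goldreich (2000) as a DNF. Our lower bound uses this type of encoding.

### 2.2 Membership Queries

Building on Kushilevitz and Mansour (1993), Jackson (1997) learned DNFs in polynomial time with unrestricted queries. His guarantee covers product distributions whose biases are bounded away from 0 and 1 by a constant. Kalai et al. (2009) and Feldman (2012) showed that a bounded predictor is accurate once it has the correct correlations with terms. We use their argument in Claim 2.

Recent advances include distribution-free learning of DNFs whose terms have equal length (Alman et al., 2025) and agnostic learning under the uniform distribution (Gheorghiu, 2026). Both use unrestricted queries.

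### 2.3 Local Membership Queries

The closest earlier result is due to Awasthi et al. (2013). They learn DNFs under the uniform distribution in time $n^{O(\log\log n)}$ with radius $O(\log n)$, by growing sets of variables whose derivatives are large. Theorem 1 reaches this time under every product distribution, with radius $\log n/\log\log n$. We also use derivatives, but we grow linear subspaces. This is because, with rare variables, a useful correlation can be spread over superpolynomially many Fourier coefficients.

Awasthi et al. also separated consecutive radii using classes built for that purpose. Bary-Weisberg et al. (2016) showed that even radius $n^{0.99}$ does not help for distribution-free learning of DNFs. Their hard distributions duplicate coordinates and so are far from product distributions. The idea of shielding a hard function from local queries with a code comes from these two papers.

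### 2.4 Other Related Work

Our algorithm borrows several tools. Sequential compression is used for tensor trains (Oseledets, 2011) and in quantum state learning (Bakshi et al., 2025). Random partitions are used as in color coding (Alon et al., 1995). Inner products are estimated by length-squared sampling (Frieze et al., 2004; Tang, 2019). Claim 1 is a weighted version of Razborov's (1995) proof of Håstad's switching lemma.

## 3 Setting

### 3.1 The Local Membership Queries Model

The instance space is $\{0,1\}^n$. The learner receives independent examples $(x,f(x))$, where $x$ is drawn from an unknown product distribution $\mathcal D$ with biases $p_j=\Pr[x_j=1]$. A query is **$q$-local** if it lies within Hamming distance $q$ of one of these examples.

**Definition 1.** An algorithm **learns $s$-term DNFs to error $\epsilon$** if, for every such target $f$, with probability at least $3/4$ it outputs $\hat f$ with $\Pr_{\mathcal D}[\hat f\ne f]\le\epsilon$. Its time bound also applies to evaluating $\hat f$.

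We count arithmetic operations on real numbers, and treat the diagonalization of a symmetric matrix as a polynomial-time operation. Logarithms are to base 2 unless written $\ln$.

### 3.2 Statistical Algorithms

We adapt the model of Kearns (1998) by letting a statistic inspect the entire neighborhood of an example.

**Definition 2.** A **$q$-local statistical query** is a $[-1,1]$-valued function of $x$ and of the labels of all points within distance $q$ of $x$. The answer is its expectation over $x\sim\mathcal D$, up to an adversarial additive error $\tau$. A **$q$-local statistical algorithm** accesses the target only in this way. If it makes $N$ queries, its **complexity** is $N/\tau^2$.

## 4 Learning DNFs under Product Distributions Using $q$-local MQ

### 4.1 Definitions and Notations

Until the last step of the proof of Theorem 1, we assume that the biases are known and lie in $(0,1)$. Inner products and norms of functions are those of $L^2(\mathcal D)$. Put
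$$\sigma_j=\sqrt{p_j(1-p_j)},\qquad \phi_j=\frac{x_j-p_j}{\sigma_j},\qquad \sigma_J=\prod_{j\in J}\sigma_j,\qquad \phi_J=\prod_{j\in J}\phi_j .$$
The functions $\phi_J$ form an orthonormal basis. We write $\hat v(J)=\langle v,\phi_J\rangle$.

Let $\Delta_jf(x)=f(x^{j\to1})-f(x^{j\to0})$. Let $\Delta_J$ be the composition of these operators over $j\in J$, and let $\partial_J=\sigma_J\Delta_J$. Given an example $x$, we can compute $\partial_Jf(x)$ with $2^{|J|}$ queries of radius at most $|J|$.

Suppose that $x=(y,z)$, where $y$ contains the variables of $J$. Then
$$\mathbb E_y[f(y,z)\phi_J(y)]=\mathbb E_y[\partial_Jf(y,z)]. \tag{1}$$
For one variable this is a direct calculation, and the general case follows by iteration.

We identify a term $T$ with its indicator function. The following quantity takes the place of its length.

**Definition 3.** The **weight** of $T$ is $\omega(T)=\sum_{\ell\in T}\Pr[\text{the literal }\ell\text{ is false}]$.

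For $B\subseteq[n]$, let $H(B)=\mathrm{span}\{\phi_j:j\in B\}$. If $V$ and $V'$ are spaces of functions on disjoint sets of variables, $V\otimes V'$ denotes the span of their products. Multiplying orthonormal bases of $V$ and $V'$ gives an orthonormal basis of $V\otimes V'$.

**Definition 4.** A **chain** on disjoint blocks $B_1,B_2,\dots$ is a sequence of spaces
$$V_0=\mathrm{span}\{1\},\qquad V_t\subseteq V_{t-1}\otimes H(B_t).$$
We store an orthonormal basis of $V_t$ by its coordinates in the product basis.

For a unit vector $v\in V_{t-1}\otimes H(B_t)$, three operations take time polynomial in $n$ and the dimensions of the chain:

- evaluating $v(x)$;
- computing $\hat v(J)$;
- sampling $J$ with probability $\hat v(J)^2$.

The first two are done level by level. For the third, write $v=\sum_{j\in B_t}v_j\phi_j$ with $v_j\in V_{t-1}$. Choose $j$ with probability $\|v_j\|^2$, and continue with $v_j/\|v_j\|$.

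**Parameters.** Assume $s\ge2$ and $\epsilon\le1/2$, and let $L=\log(s/\epsilon)$. Using a smaller radius if necessary, assume $1\le q\le L$. Set
$$\theta=\frac{\epsilon}{2s+1},\qquad w=\Big\lceil2\log\frac2\theta\Big\rceil,\qquad \gamma=\frac{e^{-w}\theta}{4(w+1)},\qquad \eta=\frac{\gamma}{2w},$$
$$W=\ln s+q(1+\ln n),\qquad \Gamma=2(16W)^q,\qquad \lambda=\frac{\eta^4}{12\Gamma}.$$
Note that $w=O(L)$, and that $1/\gamma$ and $1/\eta$ are $2^{O(L)}$.

### 4.2 Upper Bound

The algorithm maintains a predictor $h:\{0,1\}^n\to[0,1]$ with residual $g=f-h$. While $h$ is inaccurate, $g$ correlates with a product of $O(L)$ linear functions. Local queries let us confine any $q$ of these factors to a space of dimension at most $1/\lambda$. We then search the product of $O(L/q)$ such spaces using ordinary examples.

We first bound the derivatives of a DNF, independently of the biases and of the lengths of its terms.

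**Claim 1.** *For every $s$-term DNF $f$ and every $1\le t\le q$,*
$$\sum_{|J|=t}\|\partial_Jf\|^2\le\Gamma .$$

**Proof.** Consider pairs $(J,z)$, where $|J|=t$ and $z$ assigns the variables outside $J$. Give such a pair mass $\sigma_J^2\,\mathcal D(z)$. Call it *active* if $\Delta_Jf(z)\ne0$. Since $|\Delta_Jf|\le2^t$, the sum in the claim is at most $4^t$ times the total mass of active pairs.

Call a pair *exceptional* if some term of weight greater than $W$ is not falsified by $z$. The literals of such a term outside $J$ have weight at least $W-t$. For fixed $J$, the probability of an exceptional $z$ is therefore at most $se^{-(W-t)}\le n^{-t}$. So exceptional pairs have total mass at most 1.

We encode each remaining active pair. Start with the restriction $\rho=z$ and the set $K=J$ of free variables. While $K$ is nonempty, maintain $\Delta_K(f|_\rho)\ne0$ and perform the following as step $i$.

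1. Let $T_i$ be the first term not falsified by $\rho$, and let $J_i$ be its set of free variables. Since $f|_\rho$ is not constant, $T_i$ exists and $J_i\neq\emptyset$.
2. Let $\alpha_i$ be the assignment to $J_i$ that satisfies $T_i$.
3. Choose an assignment $\beta_i$ to $J_i$ with $\Delta_{K\setminus J_i}(f|_{\rho\beta_i})\ne0$. One exists because $\Delta_K=\Delta_{J_i}\Delta_{K\setminus J_i}$.
4. Extend $\rho$ by $\beta_i$ and remove $J_i$ from $K$.

Suppose there are $r$ steps. The encoding consists of the point $x=z\alpha_1\cdots\alpha_r$ and the list $(J_i,\beta_i)_{i\le r}$. It determines $(J,z)$.

The term $T_i$ is the first term satisfied by $z\beta_1\cdots\beta_{i-1}\alpha_i\cdots\alpha_r$. It is therefore determined by $x$ and the earlier entries of the list. It has weight at most $W$, since the pair is not exceptional.

For each $j$, the number $\sigma_j^2$ is the product of the probabilities of the two values of $x_j$. Hence
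$$\sigma_J^2\,\mathcal D(z)=\mathcal D(x)\prod_{i=1}^r\ \prod_{j\in J_i}\Pr[\text{the literal of }T_i\text{ on }x_j\text{ is false}].$$
Fix $x$ and the entries before $i$. Summing the $i$-th factor over all $(J_i,\beta_i)$ with $|J_i|=a$ gives at most $(2W)^a$. There are at most $2^t$ sequences of positive sizes with sum $t$. So these pairs have total mass at most $(4W)^t$.

Finally, $4^t\big((4W)^t+1\big)\le\Gamma$. ∎

**Claim 2.** *Suppose $\mathbb E|g|>\epsilon$. Then there is $k\in\{0,\dots,w\}$ with the following property. Assign each variable independently to a uniformly random block among $B_1,\dots,B_k$. With probability at least $\gamma$, there are unit vectors $a_i\in H(B_i)$ such that*
$$|\langle g,a_1\cdots a_k\rangle|\ge\gamma .$$
*For $k=0$ there is no partition and the product is 1.*

**Proof.** Wherever a term of $f$ holds, we have $1-h=g$. Therefore
$$\mathbb E|g|=2\,\mathbb E[f(1-h)]-\mathbb E g\le2\sum_{T\text{ in }f}\langle g,T\rangle-\langle g,1\rangle .$$
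So some term $T$, possibly the empty one, satisfies $|\langle g,T\rangle|\ge\theta$.

A literal on $x_j$ that holds with probability $\pi_j$ equals $\pi_j(1+u_j\phi_j)$, where $1+u_j^2=1/\pi_j$. Taking products over the variables of $T$,
$$\sum_J2^{|J|}\hat T(J)^2=\prod_j\pi_j^2(1+2u_j^2)\le\prod_j\pi_j^2(1+u_j^2)^2=1 .$$
The part of $T$ of degree above $w$ thus has norm at most $2^{-w/2}\le\theta/2$. Since $\|g\|\le1$, there is $k\le w$ for which the degree-$k$ part satisfies
$$|\langle g,T^{=k}\rangle|\ge\frac{\theta}{2(w+1)}.$$
If $k=0$ we are done. Otherwise put $u_j=0$ outside $T$, and let
$$P=\mathbb E[T]\cdot\prod_{i=1}^k\Big(\sum_{j\in B_i}u_j\phi_j\Big).$$
This is the part of $T^{=k}$ on the sets that meet each block once. So $\|P\|\le1$, and the mean of $P$ over the partition is $(k!/k^k)\,T^{=k}$.

Since $k!/k^k\ge e^{-w}$, the random variable $|\langle g,P\rangle|\in[0,1]$ has mean at least $2\gamma$. It is therefore at least $\gamma$ with probability at least $\gamma$. Normalizing the factors of $P$ can only increase it. ∎

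The next procedure is the only place where queries are used.

> **Algorithm 1: Compress**
>
> **Input:** the predictor $h$, and a space $U=V_{t-1}\otimes H(B_t)$ obtained from a chain, with $t\le q$ and orthonormal basis $v_1,\dots,v_d$.
>
> **Output:** a subspace $V\subseteq U$. If $d=0$, return $U$.
>
> 1. Define a random vector $Y\in\mathbb R^d$ as follows. Draw an example $x=(y,z)$, where $y$ consists of the variables in $B_1\cup\dots\cup B_t$. Keeping $x$ fixed, let $Y_i$ be the average of $d$ independent copies of
> $$\frac{\partial_Jf(x)}{\hat v_i(J)}-h(y',z)\,v_i(y').$$
> Here $J$ is drawn with probability $\hat v_i(J)^2$, and $y'$ is an independent copy of $y$ generated by the algorithm.
> 2. Estimate each entry of $\Sigma=\mathbb E\big[YY^{\top}/(1+\|Y\|^2)\big]$ to within $\lambda/d$, keeping the estimate symmetric.
> 3. Return the span of the eigenvectors of the estimate whose eigenvalues are at least $2\lambda$.

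The target is queried only within distance $t$ of $x$. The possibly distant points $(y',z)$ are given only to the known function $h$.

**Claim 3.** *If the estimates are accurate, then $\dim V\le1/\lambda$. Moreover, for every $v\in U$ orthogonal to $V$ and every function $\psi$ of $z$,*
$$|\langle g,v\psi\rangle|\le\eta\,\|v\|\,\|\psi\| .$$

**Proof.** Identify $U$ with $\mathbb R^d$. The estimate is within $\lambda$ of $\Sigma$ in operator norm. So $v^\top\Sigma v\ge\lambda$ for unit $v\in V$, and $v^\top\Sigma v\le3\lambda$ for unit $v\perp V$. Since $\Sigma$ is positive semidefinite with trace at most 1, the dimension bound follows.

We next bound the second moment of $Y$. Let $S(x)=\sum_{|J|=t}(\partial_Jf(x))^2$. We have
$$\mathbb E[Y_i\mid x]=\sum_J\hat v_i(J)\,\partial_Jf(x)-\mathbb E_{y'}[h(y',z)v_i(y')]. \tag{2}$$
By Bessel's inequality, the two vectors on the right have squared norms at most $S(x)$ and 1, respectively. Given $x$, each copy in step 1 has variance at most $S(x)+1$. After averaging, the $d$ coordinates have total variance at most $S(x)+1$. Claim 1 now gives
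$$1+\mathbb E\|Y\|^2\le1+3(\Gamma+1)\le4\Gamma .$$
This bound does not depend on $d$.

Fix a unit vector $v\perp V$, and put $c(z)=\mathbb E_y[g(y,z)v(y)]$. By (1) and (2), $c(z)=\mathbb E[\langle v,Y\rangle\mid z]$. Also $|c(z)|\le1$, because $|g|\le1$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\,c^2\le\mathbb E|c|\le\mathbb E|\langle v,Y\rangle|\le\sqrt{(v^\top\Sigma v)\,(1+\mathbb E\|Y\|^2)}\le\sqrt{12\lambda\Gamma}=\eta^2 .$$
Therefore $|\langle g,v\psi\rangle|=|\langle c,\psi\rangle|\le\eta\|\psi\|$. ∎

> **Algorithm 2: Learn a DNF**
>
> Start with $h=0$. A *round* runs the following trial $\lceil\gamma^{-1}\ln(300/\gamma^2)\rceil$ times for each $k=0,\dots,w$.
>
> 1. Partition the variables at random into $k$ blocks. Group the blocks into $\lceil k/q\rceil$ *segments*, each with at most $q$ blocks.
> 2. On each segment, build a chain by setting $V_t=\mathrm{Compress}\big(V_{t-1}\otimes H(B_t)\big)$, where the blocks are numbered within the segment.
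> 3. Let $\mathcal F$ be the tensor product of the last spaces of these chains. For $k=0$, let $\mathcal F=\mathrm{span}\{1\}$.
> 4. From random examples, estimate the coordinates of $g$ in the product basis of $\mathcal F$. Obtain $\tilde g\in\mathcal F$ within distance $\gamma/8$ of the projection $\Pi_{\mathcal F}g$.
> 5. If $\|\tilde g\|\ge3\gamma/8$, replace $h$ by $h+\tilde g$ clipped to $[0,1]$, and begin a new round.
>
> When a round ends without an update, return $\mathbf 1[h\ge1/2]$.

**Theorem 1.** *For every $q\ge1$ and every unknown product distribution, $s$-term DNFs can be learned to error $\epsilon$ with $q$-local membership queries in time*
$$\mathrm{poly}(n)\cdot2^{O(L^2/q+L\log L)},\qquad L=\log(s/\epsilon).$$
*There is also a $q$-local statistical algorithm whose complexity satisfies this bound.*

**Proof.** Suppose first that all estimates are accurate.

*Every update makes progress.* At an update, $\|\Pi_{\mathcal F}g\|\ge\gamma/4$. Hence
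$$\|g-\tilde g\|^2=\|g\|^2-\|\Pi_{\mathcal F}g\|^2+\|\Pi_{\mathcal F}g-\tilde g\|^2\le\|g\|^2-\frac{3\gamma^2}{64}.$$
Clipping can only bring the predictor closer to $f$. So there are at most $23/\gamma^2$ rounds.

*A good partition causes an update.* Suppose a trial uses a partition that admits the vectors $a_1,\dots,a_k$ of Claim 2. We move their product into $\mathcal F$ one block at a time.

Within a segment, start with $v_0=1$ and replace $v_{t-1}a_t$ by its projection $v_t$ onto $V_t$. This changes the whole product by $(v_{t-1}a_t-v_t)\psi$, where $\psi$ is the product of all the other current factors. The first factor is orthogonal to $V_t$ and has norm at most 1. The function $\psi$ does not involve the first $t$ blocks of the segment, and it has norm at most 1 by independence. By Claim 3, the correlation with $g$ changes by at most $\eta$.

After $k$ replacements we have an element of $\mathcal F$ of norm at most 1. Its correlation with $g$ is at least $\gamma-k\eta\ge\gamma/2$ in absolute value. So $\|\Pi_{\mathcal F}g\|\ge\gamma/2$, and an update occurs.

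By Claim 2, a round that starts with $\mathbb E|g|>\epsilon$ fails to update with probability at most $\gamma^2/300$. Over all rounds, this has probability less than $1/12$. Otherwise the algorithm stops with $\mathbb E|g|\le\epsilon$, and its output has error at most $2\epsilon$.

*Estimates and running time.* We have $1/\lambda=2^{O(L)}\big(L(2+\ln n)\big)^{O(q)}$. Therefore
$$\dim\mathcal F\le\lambda^{-\lceil w/q\rceil}\le2^{O(L^2/q)}\big(L(2+\ln n)\big)^{O(L)}\le n\cdot2^{O(L^2/q+L\log L)}. \tag{3}$$
The last step uses the inequality $y^a\le a^ae^y$.

Examples are used only to estimate means of random variables whose second moments are at most 1. These are the entries in Algorithm 1, and the products of $g$ with basis functions of $\mathcal F$. The required accuracies are inverse polynomial in the bound (3). By the median of means, a number of examples polynomial in (3) makes all estimates accurate with probability at least $11/12$.

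The predictor is stored as its list of updates, so evaluating it also takes time polynomial in (3). This gives the stated running time.

*Unknown biases.* Estimate every $p_j$ to within $\epsilon/(8n)$. If an estimate is within $\epsilon/(4n)$ of 0 or 1, fix that variable to its likely value. Discard the examples that disagree with a fixed value. They have probability at most $\epsilon/2$.

What remains is a product distribution $\mathcal D'$ with biases in $[\epsilon/(8n),1-\epsilon/(8n)]$, and the restricted target is still an $s$-term DNF. For any $\xi\in(0,1)$, a further $\mathrm{poly}(n,1/\epsilon,1/\xi)$ examples give a known product distribution $\mathcal D''$ with
$$1-\xi\le\mathcal D'(x)/\mathcal D''(x)\le1+\xi\quad\text{for all }x.$$
We can make these two estimation steps succeed with probability at least $11/12$.

Run Algorithm 2 for $\mathcal D''$ with parameter $\epsilon/8$, using examples from $\mathcal D'$. Each mean to be estimated changes by at most $\xi$, and each second moment remains at most 2. Choose $\xi$ below half the smallest accuracy required. The analysis above then applies to $\mathcal D''$. The output has error at most $\epsilon/4$ under $\mathcal D''$, hence at most $\epsilon/2$ under $\mathcal D'$ and at most $\epsilon$ under $\mathcal D$. The total failure probability is at most $1/4$.

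*Statistical implementation.* Clipping a random variable with second moment at most 2 to $[-1/\xi,1/\xi]$ changes its mean by at most $2\xi$. After clipping, rescaling and averaging over internal randomness, each estimate is a $q$-local statistical query. Conditioning on the fixed variables requires only a division by a probability that is at least $1/2$. ∎

If compression is omitted, Algorithm 2 uses no queries and runs in time $n^{O(L)}\mathrm{poly}(s/\epsilon)$. For polynomial $s/\epsilon$ and $q\le\log n/\log\log n$, radius $q$ thus divides the exponent by order $q$.

### 4.3 A Lower Bound

We now show that this gain is optimal. The statistical bound needs no assumption. For general algorithms we use Goldreich's function.

**Definition 5.** Fix an alphabet of size $A$, a predicate $P:\{0,1\}^k\to\{0,1\}$, and a key $\kappa$ that assigns a bit to each symbol. The **Goldreich function** $G_{P,\kappa}$ maps a tuple $(a_1,\dots,a_k)$ of distinct symbols to $P(\kappa(a_1),\dots,\kappa(a_k))$. It maps all other tuples to 1.

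**Assumption 1.** There is $c>0$ such that no algorithm learns Goldreich functions to error $1/10$ from uniform examples in time $A^{ck}$ for infinitely many pairs $(k,A)$ with $\log A\le k\le A^c$.

Security of order $A^{\Omega(k)}$ for $k=\Theta(\log A)$ was studied by Applebaum and Raykov (2016), and this is the range we need for constant $q$. Assumption 1 extends it to larger $k$. To exclude polynomial time at constant radius, the constant-locality assumption used by Daniely and Vardi (2021) is enough.

**Assumption 2.** For every $d>1$ there are $k$ and $P$ with the following property. Draw $A^d$ uniform tuples of $k$ distinct symbols and a uniform key $\kappa$. For all large $A$, every polynomial-time algorithm has advantage at most $1/3$ in distinguishing the tuples labelled by $G_{P,\kappa}$ from the tuples labelled by independent fair bits.

**Theorem 2.** *Consider learning $n$-term DNFs on at most $n$ variables to error $1/n$, under distributions with independent, identically distributed bits.*

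*(a) For $1\le q\le(\log n)/100$, every $q$-local statistical algorithm has complexity $n^{\Omega((\log n)/q)}$.*

*(b) Under Assumption 1, there is $c'>0$ such that for $1\le q\le c'\log n/\log\log n$, every algorithm with $q$-local queries takes time $n^{\Omega((\log n)/q)}$.*

*(c) Under Assumption 2, no polynomial-time algorithm succeeds with queries of constant radius.*

Fix positive integers $k,b,q$. Let $A=2^b$, let $\mathbb F$ be the field with $A$ elements, and put
$$M=2^kA^{q+1}.$$
The variables are $x_{i,\alpha}$ for $i\in[k]$ and $\alpha\in\mathbb F$. Under $\mathcal D$, each equals 1 independently with probability $1/A$. One may picture $k$ vocabularies, with about one word used from each.

For $a\in\mathbb F^k$, let $e(a)$ be the point whose ones are exactly the variables $x_{i,a_i}$. Then
$$\mathcal D(e(a))=A^{-k}(1-1/A)^{k(A-1)}\ge A^{-k}\exp(-k). \tag{4}$$

Call $G:\mathbb F^k\to\{0,1\}$ **simple** if some DNF with at most $M$ terms takes the value $G(a)$ at every $e(a)$.

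Any function of the form $P(c_1(a_1),\dots,c_k(a_k))$, where each $c_i$ takes values in $\{0,1\}$, needs at most $2^k$ terms. Indeed, for each $y\in P^{-1}(1)$ we take
$$\bigwedge_{(i,\alpha):\,c_i(\alpha)\ne y_i}\overline{x_{i,\alpha}}\ . \tag{5}$$
This covers every $\mathbb F_2$-affine function on $\mathbb F^k\cong\mathbb F_2^{bk}$. Goldreich functions are also simple, because $\binom k2A$ further terms detect a repeated symbol.

The next claim uses (5) to compute the parity checks of a code. This lets the formula itself isolate the informative points from one another, while the distribution remains a product.

**Claim 4.** *In time $\mathrm{poly}(M)$ one can construct a linear code $C\subseteq\mathbb F^k$, with $|C|\ge A^k/M$, that has the following properties. For a coset $C'$ and a simple function $G$, define*
$$f_{C',G}(x)=\begin{cases}G(a)&\text{if }x=e(a)\text{ for some }a\in C',\\ 1&\text{otherwise.}\end{cases}$$

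1. *$f_{C',G}$ is a DNF with at most $M^2$ terms.*
2. *The balls of radius $q$ around the points $e(a)$, $a\in C'$, are disjoint and have equal probability.*
3. *If $\hat f$ has error at most $M^{-3}$ for $f_{C',G}$, then $\hat f\circ e$ disagrees with $G$ on at most a $1/20$ fraction of $C'$.*

**Proof.** We use Varshamov's greedy construction. Let $r=q+\lceil k/b\rceil$, so that $2^kA^q\le A^r\le M$. Choose $k$ columns in $\mathbb F^r$, each outside the span of every set of at most $q-1$ earlier columns. This is possible because at most $2^kA^{q-1}<A^r$ vectors are excluded at each step.

Let $C$ be the kernel of the resulting matrix. Then $|C|\ge A^k/M$, and distinct elements of a coset differ in at least $q+1$ symbols. Their encodings differ in at least $2q+2$ bits, so the balls are disjoint. They have equal probability by symmetry. This proves property 2.

For property 1, take the disjunction of three groups of terms.

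- At most $k+k\binom A2\le M$ terms detect that some vocabulary has no word present, or at least two.
- Membership in $C'$ is given by $br\le\log M$ affine equations over $\mathbb F_2$. By (5), at most $2^k\log M\le M^2/4$ terms detect a violated equation.
- At most $M$ terms compute $G$.

Since $M\ge8$, the total is at most $M^2$.

For property 3, inequality (4) shows that $e(C')$ has probability at least $\exp(-k)/M$. Its points are equally likely. The fraction of errors on it is therefore at most $\exp(k)/M^2\le\exp(k)/(16\cdot4^k)<1/20$. ∎

**Proof of Theorem 2.** For parts (a) and (b), take $k=\lfloor(\log n)/9\rfloor$ and $b=\lfloor k/q\rfloor$. Then $M\le2^{3k}$, so $kA\le M^3\le n$. A learner as in the theorem thus learns every $f_{C',G}$ to error $M^{-3}$. For large $n$ we have $k\ge8q$, and so
$$|C|\ge A^k/M\ge2^{k^2/q-4k}\ge2^{k^2/(2q)}. \tag{6}$$

*Part (a).* Let $G$ be a uniformly random $\mathbb F_2$-linear function, and let the target be $f_{C,G}$. For distinct $a,a'$, the mean of $(-1)^{G(a)+G(a')}$ is zero.

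By property 2, the labels within distance $q$ of $x$ depend on $G$ through at most one value $G(a)$. So the expectation of any statistical query has the form
$$m_0+\sum_{a\in C}m(a)(-1)^{G(a)},$$
where $m_0$ and $m(a)$ do not depend on $G$. Moreover, $|m(a)|$ is at most the probability of one ball, which is at most $1/|C|$. The sum therefore has second moment at most $1/|C|$. It exceeds $\tau$ in absolute value with probability at most $1/(\tau^2|C|)$.

Fix the coins of the algorithm, and consider the run in which every query is answered by its $m_0$. This run does not depend on $G$. All its $N$ answers are valid except with probability $N/(\tau^2|C|)$.

Let $\hat f$ be the output of this run. By the same second-moment calculation,
$$\Pr_G\Big[\frac1{|C|}\sum_{a\in C}(-1)^{\hat f(e(a))+G(a)}\ge\frac12\Big]\le\frac4{|C|}.$$
By property 3, $\hat f$ can be accurate only on this event. Against an oracle that answers $m_0$ whenever that is valid, the success probability is thus at most $(N/\tau^2+4)/|C|$. Hence $N/\tau^2\ge\frac34|C|-4$, and (6) proves (a).

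*A reduction.* Let $k,b,q$ be arbitrary. Suppose an algorithm learns every $f_{C',G}$ to error $M^{-3}$ with $q$-local queries in time $t$. We learn any simple $G$ to error $1/10$, from uniform examples alone, in time $t\cdot\mathrm{poly}(M)$.

Fix a coset $C'$. To simulate one example together with its neighborhood, draw $x\sim\mathcal D$ and search its ball for a point $e(a)$ with $a\in C'$. The number of points searched is
$$\sum_{i\le q}\binom{kA}{i}\le A^q(1+1/A)^{kA}\le M^2 .$$

- If there is no such point, present $x$. Every label in its ball is 1.
- Otherwise, draw uniform examples $(a',G(a'))$ until $a'\in C'$. This takes at most $M$ draws in expectation. Translate the symbols of vocabulary $i$ by $a'_i-a_i$, for each $i$, and present the resulting image $x'$ of $x$. In the ball around $x'$, the point $e(a')$ has label $G(a')$ and every other point has label 1.

In the second case, $a'-a$ is uniform in $C$ and independent of $x$. Translations by $C$ preserve both $\mathcal D$ and the union of the balls around $e(C')$. So the presented example has distribution exactly $\mathcal D$, and every $q$-local query is answered correctly.

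For each of the at most $M$ cosets, run the learner $O(\log M)$ times. Select one of its outputs using fresh examples from that coset. By property 3 and Hoeffding's inequality, with probability at least $9/10$ every selected hypothesis has error at most $1/10$ on its coset. To predict $G(a)$, use the hypothesis for the coset of $a$. Stopping after ten times the expected running time leaves success probability at least $3/4$.

*Part (b).* For small enough $c'$, our parameters satisfy $\log A\le k\le A^c$. Assumption 1 and the reduction give
$$t\cdot2^{O(k)}\ge A^{ck}\ge2^{ck^2/(2q)}.$$
Since $k/q\to\infty$, it follows that $t\ge2^{\Omega(k^2/q)}=n^{\Omega((\log n)/q)}$.

*Part (c).* Suppose a polynomial-time learner exists for a constant $q$, and apply it with $n=M^3$. For each fixed $k$, the reduction learns Goldreich functions in time $O(A^{d_0})$, where $d_0\ge1$ does not depend on $k$.

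Take $k$ and $P$ from Assumption 2 with $d=d_0+1$. Convert the given labelled tuples into uniform examples by inserting, with the appropriate probability, tuples with a repeated symbol and label 1. Run the reduction within its time bound. Test its output on $A$ unused tuples, and accept if at most a quarter of the predictions are wrong.

For labels given by $G_{P,\kappa}$, this accepts with probability at least $3/4-o(1)$. For independent labels, it accepts with probability $o(1)$. This contradicts Assumption 2. ∎

The two theorems also give a hierarchy for polynomial time.

**Corollary 1.** *Let $q'\le\log n/(\log\log n)^2$ and $s=\lfloor2^{\sqrt{q'\log n}}\rfloor$. Under product distributions, $s$-term DNFs can be learned to error $1/s$ in time $\mathrm{poly}(n)$ with $q'$-local queries. If $1\le q=o(q')$, then $q$-local statistical algorithms have superpolynomial complexity $n^{\Omega(q'/q)}$. Under Assumption 1, this bound holds for the running time of every algorithm with $q$-local queries.*

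**Proof.** Here $L=2\log s$, so $L^2/q'+L\log L=O(\log n)$, and Theorem 1 gives the upper bound.

For the lower bound, note that $q'=O(\log s/\log\log s)$. So Theorem 2 applies at radius $q$, with $s$ in place of $n$. It gives $s^{\Omega((\log s)/q)}=n^{\Omega(q'/q)}$. Pad the instance to $n$ variables with variables that are always 0. ∎

## 5 Conclusion and Future Work

For polynomial-size DNFs under product distributions, the exponent of the running time is inversely proportional to the radius, up to radius of order $\log n/\log\log n$. The same balance drives both bounds. A learner can handle $q$ of the $O(\log n)$ factors at polynomial cost. A formula can protect about $(\log n)/q$ bits per word against $q$ edits, also at polynomial cost.

Three questions remain.

1. Can the constants in the exponents be matched closely enough to separate radius 2 from radius 1?
2. Our hard formulas are informative on a set of inverse-polynomial probability. What is the tradeoff at constant error?
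3. Is the term $L\log L$ in Theorem 1 necessary? Removing it would give polynomial time at radius $O(\log n)$.
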